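\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\def\S{\mathbf{S}}
\def\B{\mathbf{B}}
\def\F{\mathbf{F}}
\def\G{\mathbf{G}}
\def\Q{\mathbf{Q}}
\def\V{\mathcal{V}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Degree lower bounds for outer approximations of polynomial images of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magron, Henrion and Lasserre approximate the image $\F=f(\S)$ of a semi-algebraic set under a polynomial map by polynomial superlevel sets that converge to $\F$ in volume. We study the degree that this requires when $\S=[-1,1]^n$ and $f$ is a map of degree at most $d$ into $\B=[-1,1]^m$, with $m\geq2$ fixed. We construct maps whose image occupies any prescribed small fraction of $\B$, although every set containing it and described with total degree at most $D$ occupies nearly all of $\B$. For fixed $n\geq m$ and large $d$ one can take $D=c\,d^n$. For every $\kappa<1$, large $n$ and $d\geq C\log n$ one can take $D=(d/(C\log n))^{\kappa n}$. In particular, a map of degree $O(\log n)$ into the plane can force degree $2^n$. Conversely, with the standard description of the cubes, the image measure hierarchy of these authors reaches any fixed accuracy at order $O(n^2(50d)^n)$. For fixed $n\geq m$ and fixed accuracy, its worst-case degree is therefore optimal up to a constant factor among all semi-algebraic outer approximations.
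\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R^m$ be a polynomial map of degree $d$, let $\S\subset\R^n$ be a compact basic semi-algebraic set, and suppose that
\[
\F:=f(\S)
\]
lies in a box $\B$. In \cite{MHL15}, Magron, Henrion and Lasserre give two hierarchies of semidefinite programs, called Method~1 and Method~2. At order $r$, each returns a set containing $\F$ and defined by one polynomial inequality of degree $2r$. Under mild assumptions the excess volume tends to zero. Their motivation is that an approximation may be simpler and cheaper than the exact description given by quantifier elimination, which involves polynomials of degree $d^{O(n)}$ \cite[Chapter 14]{BPR06}.

This paper asks how much simpler an approximation can be in the worst case. If $\S$ may be disconnected, lower bounds are easy: the constraints $x_{i+1}=T_d(x_i)$, $x_n\geq0$, with $T_d$ the Chebyshev polynomial, cut $[-1,1]$ into about $d^{n-1}$ pieces. We therefore take for $\S$ a cube, so that all the difficulty has to come from $f$. For $m=1$ the image is then an interval. We show that for $m\geq2$ even the crudest approximation can require degree close to $d^n$.

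Earlier quantitative work on these hierarchies mostly fixes the instance and lets $r$ grow. Rates for the closely related volume hierarchy are proved in \cite{KH18,STL24}, and optimal rates for polynomial optimization are announced in \cite{B26}. Lower bounds that grow with the dimension include Grigoriev's linear bound on the degree of sum of squares certificates \cite{Gri01}, and Li's linear bound for approximating the cross-polytope \cite{Li26}. Our bounds are exponential in $n$, concern a set of fixed dimension $m$, and do not depend on any certificate.

On the geometric side, Fernando and Ueno \cite{FU24} study which sets are polynomial images of a ball. Upper bounds on the metric size of polynomial images and of critical values are given in \cite{YC04,ZK23,LRT24}. Examples with very many critical values go back to Whitney \cite{Whi35} and Kupka \cite{Kup65}, and are developed in \cite{LRT24}. Such examples do not suffice here, since a critical value in the interior of $\F$ is no obstacle to approximation. We know of no earlier exponential lower bound for the approximation in volume of a polynomial image of a convex set in fixed dimension $m$.

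\paragraph*{Contribution and general methodology}
Fix $m\geq2$ and $\eps\in(0,1/2)$, and let $\S=[-1,1]^n$, $\B=[-1,1]^m$. We build maps of degree at most $d$ with $\vol\F\leq\eps\vol\B$ such that every set containing $\F$ and described with total degree at most $D$ has volume at least $(1-\eps)\vol\B$.
\begin{itemize}
\item Construction 1 gives $D=c\,d^n$ for fixed $n\geq m$ and large $d$ (Theorem~\ref{th:fixed}). It maps cells of the cube onto thin parallel sheets. The cells are spaced as in Whitney's example, which avoids any logarithmic loss.
\item Construction 2 gives $D=(d/(C\log n))^{\kappa n}$ for any $\kappa<1$, large $n$ and $d\geq C\log n$ (Theorem~\ref{th:high}). This is the main result. Its image is a thickened tree of small area whose tips are exponentially dense, in the spirit of Nikodym's set \cite{Nik27}. The idea of suppressing one group of digits at a time comes from constructions of Besicovitch sets, see \cite{Kei99}. The idea of storing digits in separate variables comes from \cite{Kup65}.
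\end{itemize}
We also prove that Method~2, with the standard description of the cubes, attains any fixed accuracy at order $O(n^2(50d)^n)$ (Theorem~\ref{th:upper}). The first bound is thus sharp up to a constant factor. The second has the sharp exponent $(1+o(1))n$ once $d$ grows faster than every power of $\log n$.

\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} fixes the notation and reduces the lower bounds to a geometric property. Sections~\ref{sec:fixed} and~\ref{sec:high} contain the two constructions. Section~\ref{sec:compl} proves the upper bounds and compares the hierarchies with exact elimination. Section~\ref{sec:concl} discusses extensions and limitations.

\section{Notation and Definitions}
\label{sec:prelim}

Throughout, $m\geq2$, $\S=[-1,1]^n$ and $\B=[-1,1]^m$. The direction of the last coordinate of $\R^m$ is called \emph{vertical}. We write $\Q_r(\S)$ for the cone of polynomials $\sigma_0+\sum_i(1-x_i^2)\sigma_i$, where the $\sigma_i$ are sums of squares (SOS) and each term has degree at most $2r$. The same notation is used for the cubes $\B$ and $\S\times\B$. Adding the ball constraint $n-\|\x\|_2^2\geq0$, as required in \cite{MHL15}, does not change this cone.

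\paragraph*{The two hierarchies}
Method~1 minimizes $\int_\B q$ over $q\in\R[\y]$ of degree at most $2r$ subject to
\[
q(\y)+\|\y-f(\x)\|_2^2\in\Q_r(\S\times\B).
\]
Method~2 minimizes $\int_\B w$ over $v,w\in\R[\y]$ of degree at most $2r$ subject to
\[
v\circ f\in\Q_{rd}(\S),\qquad w-1-v\in\Q_r(\B),\qquad w\in\Q_r(\B).
\]
Optimal solutions $q_r$ and $w_r$ give the sets $\F^1_r:=\{\y\in\B:q_r(\y)\geq0\}$ and $\F^2_r:=\{\y\in\B:w_r(\y)\geq1\}$, both containing $\F$. Optimal solutions exist for $r\geq d$ when $\F$ and $\B\setminus\F$ have nonempty interior \cite[Theorems 3.3 and 4.4]{MHL15}.

\paragraph*{Polynomial approximation}
The Chebyshev polynomials of the first and second kind are $T_k$ and $U_k$, with $U_{-1}=0$. On $[-1,1]$, $T_k$ is bounded by $1$ and $k^2$-Lipschitz. If $k$ is even and $\pi/k\leq a\leq1$, then $T_k([0,a])=[-1,1]$.

We use two forms of Jackson's theorem, see \cite{DL93}. A function on an interval of length $L$ whose derivative of order $s-1$ is $\lambda$-Lipschitz is uniformly within $C_s\lambda(L/k)^s$ of a polynomial of degree at most $k$, for $k\geq s$. A $\lambda$-Lipschitz function on $\B$ is uniformly within $C_m\lambda/k$ of a polynomial of degree at most $k$.

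\paragraph*{Opaque maps and screens}
A set $\G\subset\B$ has \emph{degree at most $D$} if it is defined in $\B$ by a Boolean combination of sign conditions on polynomials whose degrees add up to at most $D$. In particular, $\F^1_r$ and $\F^2_r$ have degree at most $2r$.

\begin{definition}
A polynomial map $f:\S\to\B$ is \emph{$(\eps,D)$-opaque} if $\F$ has nonempty interior, $\vol\F\leq\eps\vol\B$, and every $\G\supset\F$ of degree at most $D$ satisfies $\vol\G\geq(1-\eps)\vol\B$.
\end{definition}

\begin{definition}
Let $\alpha,\gamma>0$. A polynomial map $g:[0,1]^n\to[-3,3]^m$ is an \emph{$(\alpha,\gamma)$-screen} if its image has volume at most $\alpha$, and every point of $[0,1]^m$ can be moved into the image by a vertical translation of length at most $\gamma$.
\end{definition}

\begin{lemma}
\label{lem:screen}
There is $C_0$, depending only on $m$, with the following property. If $n\geq m$ and there is an $(\eps/C_0,\gamma)$-screen of degree at most $d$, then there is an $(\eps,\eps/(C_0\gamma))$-opaque map of degree at most $14d$.
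\end{lemma}

\begin{proof}
Let $g$ be the screen. The image of $(g_1,\dots,g_{m-1})$ contains $[0,1]^{m-1}$, so by Sard's theorem this map has rank $m-1$ at some interior point of the cube. As $n\geq m$, adding an arbitrarily small linear form to $g_m$ makes $g$ have rank $m$ there. The new image has nonempty interior. For a small enough perturbation it lies in $[-4,4]^m$, has volume at most $2\eps/C_0$, and has the vertical property with $2\gamma$.

Put $f_i:=T_{14}(g_i/4)$ and identify $[0,1]^n$ with $\S$ affinely. The polynomial $T_{14}(\cdot/4)$ is $49$-Lipschitz from $[-4,4]$ to $[-1,1]$ and maps $[0,1]$ onto $[-1,1]$. Hence $\F\subset\B$ has nonempty interior, $\vol\F\leq2\cdot49^m\eps/C_0$, and every point of $\B$ is vertically within $98\gamma$ of $\F$.

Let $\G\supset\F$ have degree at most $D$. If $D<1$ then $\G=\B$, so let $D\geq1$. After removal of at most $D$ points, each vertical segment across $\B$ splits into at most $2D$ intervals, each contained in $\G$ or disjoint from it. An interval disjoint from $\G$ misses $\F$, so its length is at most $196\gamma$. By Fubini's theorem, $\vol(\B\setminus\G)\leq196\gamma D\vol\B$. Thus $C_0=2\cdot49^m$ works.
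\end{proof}

\section{Construction 1: a fixed number of variables}
\label{sec:fixed}

\begin{theorem}
\label{th:fixed}
Let $n\geq m\geq2$ and $\eps\in(0,1/2)$. There is $c=c(n,m,\eps)>0$ such that, for all sufficiently large $d$, some map $f:\S\to\B$ of degree at most $d$ is $(\eps,c\,d^n)$-opaque.
\end{theorem}

\begin{proof}
Let $J\geq1$ and $L:=3\cdot2^J$. Place closed unit intervals $I_0,\dots,I_{2^J-1}$ from left to right, starting at $0$. Between $I_{e-1}$ and $I_e$ leave a gap of length $2^{\nu(e)/2}$, where $2^{\nu(e)}$ is the largest power of $2$ dividing $e$. The intervals fit in $[0,L]$, because
\[
2^J+\sum_{\nu\geq0}2^{J-1-\nu}\,2^{\nu/2}<L .
\]
For $e=\sum_je_j2^j$ in binary, put $a(e):=\sum_je_j2^{nj}$. Then $0<a(e)-a(e-1)\leq2^{n\nu(e)}$. Give the cell $I_{e^{(1)}}\times\dots\times I_{e^{(n)}}$ the label $\sum_i2^{i-1}a(e^{(i)})$. The labels run through $0,\dots,2^{nJ}-1$, each occurring once.

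We define three functions on $[0,L]$.
\begin{itemize}
\item $\Phi$ equals $a(e)$ on $I_e$ and is constant after the last interval. In each gap it is an affinely rescaled copy of one fixed smooth monotone step, flat at both ends. In a gap of length $2^{\nu/2}$ we have $|\Phi^{(2n)}|\leq C_n2^{n\nu}(2^{\nu/2})^{-2n}=C_n$.
\item $\Psi$ is $3$-Lipschitz with values in $[0,1]$. It vanishes outside the interiors of the $I_e$ and equals $1$ on their middle thirds.
\item $\Omega(s):=\frac12+\frac32\sin(6\pi s)$. It maps each middle third onto $[-1,2]$.
\end{itemize}
Let $0<\eta\leq2^{-n-2}$. The derivative bounds do not depend on $J$. Jackson's theorem therefore gives polynomials $\phi,\psi,\omega$ within $\eta$ of $\Phi,\Psi,\Omega$ on $[0,L]$, of degree at most $A2^J$ with $A=A(n,\eta)$. On $[0,L]^n$ define
\[
g_1:=2\prod_{i=1}^n\psi(x_i)-\frac12,\qquad
g_j:=\omega(x_j)\quad(1<j<m),\qquad
g_m:=2^{-nJ}\sum_{i=1}^n2^{i-1}\phi(x_i).
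\]
Since $(1+\eta)^n\leq5/4$, the map $g$ takes values in $[-3,3]^m$.

Outside the cells, $|g_1+1/2|\leq3\eta$. On a cell, $2^{nJ}g_m$ is within $2^n\eta$ of the label. The image of $g$ therefore has volume at most $6^{m-1}(6+2^{n+1})\eta$. Fix $\eta$ so that this is at most $\eps/C_0$.

Given $\y\in[0,1]^m$, choose a cell whose label is within $1$ of $2^{nJ}y_m$. Choose $x_2,\dots,x_n$ in the middle thirds of its sides, with $\omega(x_j)=y_j$ for $1<j<m$. As $x_1$ moves from an endpoint of its side to the midpoint, $g_1$ goes from a negative value to at least $2(1-\eta)^n-1/2\geq1$. So $g_1=y_1$ for some $x_1$, and at that point $|g_m-y_m|\leq2^{1-nJ}$.

After rescaling the variables, $g$ is an $(\eps/C_0,2^{1-nJ})$-screen of degree at most $nA2^J$. Take the largest $J$ with $14nA2^J\leq d$ and apply Lemma~\ref{lem:screen}.
\end{proof}

\section{Construction 2: many variables and low degree}
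\label{sec:high}

\begin{theorem}
\label{th:high}
Let $m\geq2$, $\eps\in(0,1/2)$ and $\kappa\in(0,1)$. There is $C=C(m,\eps,\kappa)$ such that, for all $n\geq C$ and $d\geq C\log n$, some map $f:\S\to\B$ of degree at most $d$ is $(\eps,D)$-opaque with
\[
D=\Bigl(\frac{d}{C\log n}\Bigr)^{\kappa n}.
\]
\end{theorem}

The theorem is deduced in Section~\ref{sec:deduce} from a planar statement.

\begin{proposition}
\label{prop:tree}
Let $\alpha>0$ and $\kappa\in(0,1)$. There is $C_1$ such that, for every $N\geq C_1$, some polynomial map $g:[0,1]\times[0,1]^N\to[-3,3]^2$ has the following properties:
\begin{enumerate}
\item its degree is at most $C_1\log N$;
\item every point of $[0,1]^2$ is vertically within $2^{-\kappa N}$ of $g([0,1]\times\{0,1\}^N)$;
\item its whole image has area at most $\alpha$.
\end{enumerate}
\end{proposition}

Here is the idea. Each vertex of $[0,1]^N$ labels a curve, with a parameter $t$ that vanishes at the tip. The tips are dense. The digits of the label are grouped into levels, and the contribution of level $k$ almost vanishes when $t$ is near a scale $t_k$. Curves that agree in all earlier levels nearly merge there, which makes the area small. The remaining points of the cube must not fill the space between the curves. We arrange that a variable of level $k$ can be far from $\{0,1\}$ only when $t$ is at least of order $t_k$, and is otherwise rounded with high accuracy.

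\subsection{Rounding with polynomials of low degree}

For $u\in[0,1]$ put $\psi(u):=4u(1-u)$, and let $\bar u$ be the integer nearest to $u$ when $u\neq1/2$. For complex $\zeta$ with $|\zeta|\psi(u)<1$, define
\[
\rho(u,\zeta):=\tfrac12+\bigl(u-\tfrac12\bigr)\bigl(1-\zeta\psi(u)\bigr)^{-1/2}.
\]
At $\zeta=1$ this is the classical series for lifting idempotents. The coefficient of $\zeta^\nu$ is a polynomial in $u$ of degree $2\nu+1$. The series of $(1-s)^{-1/2}$ has positive coefficients, so
\[
|\rho(u,\zeta)-u|\leq|u-\tfrac12|\,\bigl((1-|\zeta|\psi(u))^{-1/2}-1\bigr).
\]
Now $\sqrt{1-\psi(u)}=|2u-1|$, and $(1-s)^{-1/2}-1\leq s$ for $s\in[0,1/2]$. It follows that
\begin{align}
|\rho(u,\zeta)-u|&\leq\min\{u,1-u\}\leq\psi(u)/2&&\text{if }|\zeta|<1,\label{eq:rho1}\\
|\rho(u,\zeta)-u|&\leq|\zeta|\psi(u)/2&&\text{if }|\zeta|\psi(u)\leq1/2,\label{eq:rho2}\\
\rho(u,1)&=\bar u&&\text{if }u\neq1/2.\label{eq:rho3}
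\end{align}

For an integer $K\geq1$ and a power series $G=\sum_\nu c_\nu\zeta^\nu$, define the de la Vall\'ee Poussin mean
\[
\V G:=\sum_{\nu<2K}\min\{1,\,2-\nu/K\}\,c_\nu .
\]
It is twice one Fej\'er mean of $G$ at $\zeta=1$ minus another. Hence
\begin{equation}
\label{eq:V1}
|\V G|\leq3\sup_{|\zeta|<1}|G(\zeta)|.
\end{equation}
If $G$ is holomorphic near the disc $|\zeta|\leq R$ with $R\geq3/2$, Cauchy's estimates give
\begin{equation}
\label{eq:V2}
|\V G-G(1)|\leq\sum_{\nu>K}|c_\nu|\leq2R^{-K}\max_{|\zeta|\leq R}|G(\zeta)|.
\end{equation}
We substitute $\rho$ into a polynomial first and apply $\V$ afterwards. In this order, rounding adds $O(K)$ to the degree instead of multiplying it by $K$.

\subsection{Definition of the map}

Fix integers $M\geq k_0\geq100$. For $k\geq k_0$ put
\begin{gather*}
t_k:=(k/k_0)^2\,2^{k_0-k},\qquad s_k:=t_k/k^2,\qquad p_k:=\lceil12\log_2k\rceil,\\
\ell_k:=8p_k,\qquad L_k:=\sum_{k_0\leq j<k}\ell_j,\qquad b_k:=(k/k_0)\,2^{-L_k}.
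\end{gather*}
Then $t_{k_0}=b_{k_0}=1$, and
\[
\tfrac12\leq t_{k+1}/t_k\leq\tfrac23,\qquad s_{k+1}=s_k/2,\qquad p_k\leq k,\qquad \textstyle\sum_kb_k\leq\frac54 .
\]
We use $\V$ with $K:=4\ell_M$.

The variables, all in $[0,1]$, are $x_0$ and $u_{k,i}$ for $k_0\leq k\leq M$ and $0\leq i\leq\ell_k$. We call $k$ the \emph{level} of $u_{k,i}$ and write $u_k:=u_{k,0}$. Unless stated otherwise, sums over levels run within $\{k_0,\dots,M\}$.

Choose an integer $H\geq1+4\sum_{k=k_0}^\infty t_k(\ell_k+1)$ depending only on $k_0$. Define the polynomials
\[
E:=x_0+4\sum_{k,i}t_k\psi(u_{k,i}),\qquad t:=1-(1-E/H)^H,\qquad X:=t+\sum_ks_ku_k .
\]
Since $0\leq E\leq H$, we have $1-e^{-E}\leq t\leq1$ and $0\leq X\leq2$. As $-\log(1-t)\leq2t$ on $[0,2/3]$,
\begin{equation}
\label{eq:penalty}
t\leq\tfrac23\quad\Longrightarrow\quad\sum_{k,i}t_k\psi(u_{k,i})\leq t/2 .
\end{equation}
For each level $j$, define the following power series in $\zeta$:
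\[
A_j:=\sum_{i=1}^{\ell_j}2^{-i}\rho(u_{j,i},\zeta),\qquad
Z_j:=\frac1{t_j}\Bigl(X-\sum_{i\leq j}s_i\rho(u_i,\zeta)\Bigr),\qquad
G_j:=A_j\,(1-Z_j)^{p_j}.
\]
Finally, let
\[
Y:=\sum_jb_j\,\V G_j,\qquad g:=\bigl(T_{4k_0^2}(X/2),\;2Y\bigr).
\]
We will repeatedly use the identity
\begin{equation}
\label{eq:Z}
t_jZ_j=t+\sum_{i\leq j}s_i\bigl(u_i-\rho(u_i,\zeta)\bigr)+\sum_{i>j}s_iu_i ,
\end{equation}
in which the last sum lies in $[0,s_j-s_M]$.

\subsection{Density and area of the image}

\begin{lemma}
\label{lem:dense}
For every $\xi\in[0,2/k_0^2]$ and $y\in[0,1/2]$, there is a point with all $u_{k,i}\in\{0,1\}$ at which $X=\xi$ and $|Y-y|\leq b_{M+1}$.
\end{lemma}

\begin{proof}
At such points $E=x_0$ and $\rho(u_{k,i},\zeta)=u_{k,i}$. So $G_j$ does not depend on $\zeta$, and $\V G_j=G_j$. By varying $x_0$ we can give $t$ any value in $[0,s_M]$. Since $2s_{k_0}=2/k_0^2$, binary expansion provides digits $u_k$ and $t\in[0,s_M]$ with $X=\xi$. Fix them. By \eqref{eq:Z}, $0\leq Z_j\leq s_j/t_j=j^{-2}$, and hence
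\[
\theta_j:=(1-Z_j)^{p_j}\in[1-1/j,\,1].
\]
Now $Y=\sum_jb_j\theta_jA_j$, and each $A_j$ can independently be any multiple of $2^{-\ell_j}$ in $[0,1)$. Choose them successively, starting with the remainder $y\leq b_{k_0}\theta_{k_0}$. If the remainder before level $j$ lies in $[0,b_j\theta_j]$, then a suitable $A_j$ leaves a nonnegative remainder of at most
\[
b_j2^{-\ell_j}=\Bigl(1-\frac1{j+1}\Bigr)b_{j+1}.
\]
For $j<M$ this is at most $b_{j+1}\theta_{j+1}$, so the process continues. For $j=M$ it gives the claim.
\end{proof}

\begin{lemma}
\label{lem:area}
On the whole cube $|Y|\leq3/2$, and the image of $(X,Y)$ has area at most $56k_0^{-5}$.
\end{lemma}

\begin{proof}
Fix a point of the cube. Let $k$ be the largest index in $\{k_0,\dots,M+1\}$ with $t\leq t_k$. If $k>k_0$, then \eqref{eq:penalty} applies. If $k\leq M$, then $t>t_k/2$.
\begin{enumerate}
\item \emph{The levels $j\geq k$ contribute little.} Assume $k\leq M$, and let $j\geq k$ and $|\zeta|<1$. By \eqref{eq:rho1}, $|A_j|\leq1$, and the first sum in \eqref{eq:Z} has modulus at most $\frac12\sum_is_i\psi(u_i)$. This is at most $t_k/k_0^2$: use $\psi\leq1$ if $k=k_0$, and use \eqref{eq:penalty} and $s_i\leq t_i/k_0^2$ otherwise. The second sum is at most $s_k\leq t_k/k_0^2$. Therefore
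\[
|t_jZ_j-t|\leq t_k/8 .
\]
For $j=k$ we get $|1-Z_k|\leq5/8<2^{-1/2}$. By \eqref{eq:V1}, $|\V G_k|\leq3\cdot2^{-p_k/2}$.

For $j>k$ we get $|1-Z_j|\leq1+\frac98\,2^{j-k}\leq4^{j-k}$, so $|\V G_j|\leq3\cdot4^{(j-k)p_j}$. By concavity of the logarithm and $k(j-1)\geq2j$,
\[
L_j-L_k\geq96\sum_{i=k}^{j-1}\log_2i\geq48(j-k)\log_2\bigl(k(j-1)\bigr)\geq4(j-k)p_j .
\]
Together with $j/k\leq2^{j-k}$, this gives
\[
b_j|\V G_j|\leq3b_k\,2^{(j-k)(1-2p_j)}\leq3b_k\,2^{-p_k}\,2^{k-j}.
\]
Summing over $j\geq k$,
\begin{equation}
\label{eq:fine}
\sum_{j\geq k}b_j|\V G_j|\leq6b_k2^{-p_k/2}.
\end{equation}

\item \emph{The levels $j<k$ are rounded.} Assume $k>k_0$, let $j<k$, and put $R:=t_j/t_k\geq(3/2)^{k-j}$. By \eqref{eq:penalty},
\[
R\sum_{l,i}t_l\psi(u_{l,i})\leq t_j/2 .
\]
In particular, every variable $u$ of level at most $j$ has $R\psi(u)\leq1/2$, and so $u\neq1/2$. Only these variables occur inside $\rho$ in $G_j$. Hence $G_j$ is holomorphic near the disc $|\zeta|\leq R$. On this disc, \eqref{eq:rho2} and \eqref{eq:Z} give
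\[
|A_j|\leq2,\qquad |Z_j|\leq\frac23+\frac1{4k_0^2}+\frac1{k_0^2}\leq1 .
\]
So $|G_j|\leq2^{p_M+1}$ there. Since $(2/3)^4<1/4$, \eqref{eq:V2} yields
\[
|\V G_j-G_j(1)|\leq2^{p_M+2}\,4^{-\ell_M(k-j)} .
\]
Also $b_j\leq b_k2^{\ell_M(k-j)}$ and $p_k\leq p_M+1$. Consequently
\begin{equation}
\label{eq:coarse}
\sum_{j<k}b_j|\V G_j-G_j(1)|\leq b_k\,2^{p_M+3-\ell_M}\leq b_k2^{-p_k}.
\end{equation}

\item \emph{The image point is near one of finitely many arcs.} By \eqref{eq:rho3},
\[
\Gamma:=\sum_{j<k}b_jG_j(1)=\sum_{j<k}b_j\Bigl(\sum_{i=1}^{\ell_j}2^{-i}\bar u_{j,i}\Bigr)\Bigl(1-\frac{X-\sum_{i\leq j}s_i\bar u_i}{t_j}\Bigr)^{p_j}.
\]
Once the rounded variables of levels below $k$ are given, $\Gamma$ is a function of $X$ alone. By \eqref{eq:fine} and \eqref{eq:coarse},
\begin{equation}
\label{eq:strip1}
|Y-\Gamma|\leq7b_k2^{-p_k/2}\leq7b_kk^{-6}.
\end{equation}
From $|u-\bar u|\leq\psi(u)/2$ and \eqref{eq:penalty} we have $\sum_{i<k}s_i|u_i-\bar u_i|\leq t/4$; the sum is empty if $k=k_0$. Hence
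\begin{equation}
\label{eq:strip2}
\Bigl|X-\sum_{i<k}s_i\bar u_i\Bigr|\leq t+t/4+2s_k\leq2t_k .
\end{equation}
The same estimate and \eqref{eq:Z} show that $Z_j(1)\geq0$ for $j<k$, and $Z_j(1)\leq1$ by step~2. Thus $0\leq\Gamma\leq\sum_jb_j\leq5/4$, and \eqref{eq:strip1} gives $|Y|\leq3/2$.

\item \emph{Counting.} For a given $k$, the variables of levels below $k$ have $2^{L_k+k-k_0}$ possible roundings. For each rounding, \eqref{eq:strip1} and \eqref{eq:strip2} confine $(X,Y)$ to a set of area $56\,t_kb_kk^{-6}$. The total area is at most
\[
\sum_{k=k_0}^{M+1}2^{L_k+k-k_0}\cdot56\,t_kb_kk^{-6}
=56k_0^{-3}\sum_{k=k_0}^{M+1}k^{-3}\leq56k_0^{-5}.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Fix $k_0\geq\max\{100,896/\alpha\}$. There are $N_M:=L_{M+1}+M-k_0+1$ variables $u_{k,i}$, and $N_M\sim96M\log_2M$ as $M\to\infty$. Given a large $N$, take the largest $M$ with $N_M\leq N$ and ignore the surplus variables. Then $N_M=(1-o(1))N$ and $M=o(N)$. By Lemma~\ref{lem:area}, $g$ takes values in $[-3,3]^2$.
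\begin{enumerate}
\item We have $\deg X\leq2H$. The coefficient of $\zeta^\nu$ in $G_j$ is thus a polynomial of degree at most $1+2Hp_j+2\nu$. Hence $\deg Y\leq1+2Hp_M+4K=O(\log N)$. The degree of $g_1$ depends only on $k_0$.
\item The polynomial $T_{4k_0^2}(\cdot/2)$ maps $[0,2/k_0^2]$ onto $[-1,1]$. By Lemma~\ref{lem:dense}, the vertical distance is at most $2b_{M+1}=2^{-(1-o(1))N}$.
\item The same polynomial is $8k_0^4$-Lipschitz on $[0,2]$. By Lemma~\ref{lem:area}, the image of $g$ has area at most $16k_0^4\cdot56k_0^{-5}\leq\alpha$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Several digits per variable}
\label{sec:deduce}

\begin{proof}[Proof of Theorem~\ref{th:high}]
Let $\beta:=\kappa^{1/3}$ and let $h\geq1$ be an integer. The Hermite--Fej\'er basis polynomials at the $2^h$ zeros of $T_{2^h}$ have degree less than $2^{h+1}$. They are nonnegative on $[-1,1]$, they add up to $1$, and each equals $1$ at its own node \cite[Chapter XIV]{Sze75}. Use them as the weights of a convex combination of the vertices of $[0,1]^h$. After an affine change of parameter, this gives a polynomial curve $[0,1]\to[0,1]^h$ of degree less than $2^{h+1}$ that visits every vertex.

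Apply Proposition~\ref{prop:tree} with $\alpha=\eps/C_0$, exponent $\beta$ and $N:=h(n-m+1)$. Substitute a copy of this curve for each of the $n-m+1$ groups of $h$ variables. One more variable serves as $x_0$. The remaining $m-2$ variables are used unchanged as the coordinates $2,\dots,m-1$ of the map. The result is an $(\eps/C_0,2^{-\beta N})$-screen in $n$ variables, of degree at most $C_12^{h+1}\log(hn)$.

For $n\geq3$ we have $\log(hn)\leq(1+\log h)\log n$. Lemma~\ref{lem:screen} therefore gives an $(\eps,D_h)$-opaque map of degree at most $C_22^{h/\beta}\log n$, where $C_2$ is independent of $h$ and $n$, and
\[
D_h=(\eps/C_0)\,2^{\beta h(n-m+1)}\geq2^{\beta^2hn}
\]
for all $n$ above a threshold independent of $h$. Let $C$ exceed both this threshold and $2^{1/\beta}C_2$. For $d\geq C\log n$, take the largest $h\geq1$ with $C_22^{h/\beta}\log n\leq d$. Then $2^{h/\beta}\geq d/(C\log n)$, so $D_h\geq(d/(C\log n))^{\beta^3n}$.
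\end{proof}

Taking $\kappa=1/2$ and $d\geq4C\log n$ gives the following.

\begin{corollary}
\label{cor:double}
Let $m\geq2$ and $\eps\in(0,1/2)$. For all large $n$ there is an $(\eps,2^n)$-opaque map of degree $O(\log n)$. Consequently, there is $c>0$ such that for all large $d$ some map of degree at most $d$, on a cube of suitable dimension, is $(\eps,\exp(\exp(cd)))$-opaque.
\end{corollary}

\section{Computational considerations}
\label{sec:compl}

\subsection{Upper bounds on the relaxation order}

To show that the lower bounds are sharp, we need certificates whose degree is linear in the degree of the certified polynomial. The next lemma uses the kernel method, which is applied to the cube in \cite{LS23,BS24}. Its dependence on the margin $\theta$ is not optimal, compare \cite{B26}, but for Method~2 we only need a constant margin.

\begin{lemma}
\label{lem:cert}
Let $P$ have degree at most $k$, where $k\geq1$, and suppose that $0<\theta\leq P\leq1$ on $\S$. Then $P\in\Q_r(\S)$ for all $r\geq18n^2k/\theta$.
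\end{lemma}

\begin{proof}
We first show that, for every $k\geq1$,
\begin{equation}
\label{eq:crude}
\deg G\leq k,\quad |G|\leq1\text{ on }\S\quad\Longrightarrow\quad12^n-G\in\Q_{3nk}(\S).
\end{equation}
For $x,\varphi\in\R$ and $N\in\{k,2k\}$, put
\[
\Phi_N(x,\varphi):=\frac1N\Bigl|\sum_{j=0}^{N-1}e^{\mathrm{i}j\varphi}T_j(x)\Bigr|^2+\frac{1-x^2}N\Bigl|\sum_{j=0}^{N-1}e^{\mathrm{i}j\varphi}U_{j-1}(x)\Bigr|^2 .
\]
The identity $T_jT_l+(1-x^2)U_{j-1}U_{l-1}=T_{|j-l|}$ gives
\[
\Phi_N=\sum_{|j|<N}(1-|j|/N)\,e^{\mathrm{i}j\varphi}\,T_{|j|}(x).
\]
Let $V:=2\Phi_{2k}-\Phi_k$. For $0\leq j\leq k$, the mean of $T_j(\cos\varphi)V(x,\varphi)$ over $\varphi\in[0,2\pi]$ is $T_j(x)$.

Define $\tilde\Phi_N$ like $\Phi_N$, with the factor $1-x^2$ replaced by $1-x^2+2T_k^2/k^2$. The new factor is at least $|1-x^2|$ on $\R$, since $T_k^2\geq(x^2-1)U_{k-1}^2\geq k^2(x^2-1)$ for $|x|\geq1$. So $W:=2\tilde\Phi_{2k}+\tilde\Phi_k$ satisfies $W\geq|V|$ on $\R$. Thus $W\pm V$ are SOS in $x$, of degree at most $6k$.

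On $[-1,1]$ we have $|U_{j-1}|\leq j$, so the mean of $\tilde\Phi_N$ over $\varphi$ is at most $1+2N^2/(3k^2)<4$. The mean $\bar W$ of $W$ is therefore an SOS polynomial bounded by $12$ on $[-1,1]$. By the Markov--Luk\'acs theorem \cite{Sze75}, $12-\bar W\in\Q_{3k}([-1,1])$.

Write $V_i:=V(x_i,\varphi_i)$ and $W_i:=W(x_i,\varphi_i)$. Both $\prod W_i\pm\prod V_i$ are nonnegative combinations of products of the $W_i\pm V_i$, hence SOS. So their convex combination $\prod W_i-G(\cos\varphi_1,\dots,\cos\varphi_n)\prod V_i$ is SOS. Its mean over $\varphi_1,\dots,\varphi_n$ is $\prod\bar W(x_i)-G$, which is therefore SOS. Adding
\[
12^n-\prod_i\bar W(x_i)=\sum_i12^{n-i}\bigl(12-\bar W(x_i)\bigr)\prod_{j<i}\bar W(x_j)
\]
proves \eqref{eq:crude}.

Now let $G:=1-P$ and $J:=\lceil2n/\theta\rceil\leq3n/\theta$. On $\S$ we have $0\leq12^nG^{2J}\leq12^ne^{-4n}\leq1$. Applying \eqref{eq:crude} to $12^nG^{2J}$ gives $1-G^{2J}\in\Q_{6nJk}(\S)$. The univariate polynomial $s^{2J}-2Js+2J-1$ is nonnegative on $\R$, hence SOS. The result follows from
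\[
2JP=(1-G^{2J})+(G^{2J}-2JG+2J-1).\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:upper}
There is $C$, depending only on $m$, such that the following hold for every polynomial map $f:\S\to\B$ of degree $d\geq1$ and every $\eps\in(0,1)$.
\begin{enumerate}
\item If $r\geq Cn^2(50d)^n\eps^{-2}$, every optimal solution of Method~2 satisfies $\vol(\F^2_r\setminus\F)\leq\eps$.
\item If $r\geq Cn^2(50d)^{4n}\eps^{-6}$, every optimal solution of Method~1 satisfies $\vol(\F^1_r\setminus\F)\leq\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Implied constants depend only on $m$. We begin with a standard tube estimate. By \cite{BPR05}, the realizable sign conditions of $s$ polynomials of degree at most $d$ on $\R^n$ have altogether at most
\[
\sum_{j\leq n}\binom sj4^j\,d(2d-1)^{n-1}\leq5^s(2d)^n
\]
connected components.

For $0<\delta\leq1$ put $\F_{(i)}:=\F+[-\delta,\delta]^i\times\{0\}^{m-i}$. A line parallel to the $i$th axis meets $\F_{(i-1)}$ in the image under $f_i$ of a set defined by at most $2n+2m$ inequalities of degree at most $d$. This intersection consists of at most $25^m(50d)^n$ intervals, and each gains length at most $2\delta$ in $\F_{(i)}$. Integrating over the lines and summing over $i$ gives
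\[
\vol\{\y:0<\dist(\y,\F)\leq\delta\}\leq\Lambda\delta,\qquad\Lambda:=m\,100^m(50d)^n .
\]
Set $\delta:=\eps/(2\Lambda)$.
\begin{enumerate}
\item Let $\chi:=\max\{0,1-\dist(\cdot,\F)/\delta\}$ and $\eta:=\eps/(30\cdot2^m)$. By Jackson's theorem there is a polynomial $p$ of degree at most $k=O(\Lambda\eps^{-2})$ with $\chi+\eta\leq p\leq\chi+3\eta$ on $\B$. Put $w:=p^2$ and $v:=w-1$. Then $v\circ f$ has degree at most $2kd$ and takes values in $[2\eta,15\eta]$ on $\S$. By Lemma~\ref{lem:cert} with $\theta=2/15$, the pair $(v,w)$ is feasible for $r\geq270n^2k$. Since $w_r\geq0$ on $\B$,
\[
\vol\F^2_r\leq\int_\B w_r\leq\int_\B w\leq\vol\F+\Lambda\delta+15\cdot2^m\eta=\vol\F+\eps .
\]
\item Let $h:=-\dist(\cdot,\F)^2$ and $\eta:=\eps\delta^2/(6\cdot2^m)$, so that $\eta\leq1/d$. By Jackson's theorem there is $q$ of degree $O(1/\eta)$ with $h+\eta\leq q\leq h+3\eta$ on $\B$. The polynomial $q(\y)+\|\y-f(\x)\|_2^2$ has degree $O(1/\eta)$ and takes values in $[\eta,4m+3]$ on the cube $\S\times\B$. By Lemma~\ref{lem:cert}, $q$ is feasible from an order $O(n^2\eta^{-2})=O(n^2\Lambda^4\eps^{-6})$ on. At such orders $\int_\B(q_r-h)\leq3\cdot2^m\eta$. The integrand is nonnegative, and it exceeds $\delta^2$ at points of $\F^1_r$ farther than $\delta$ from $\F$. Hence
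\[
\vol(\F^1_r\setminus\F)\leq\Lambda\delta+3\cdot2^m\eta/\delta^2=\eps.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Worst-case order and comparison with exact elimination}

For $i=1,2$, let $R_i(n,d)$ be the least order from which on every optimal solution of Method~$i$ satisfies $\vol(\F^i_r\setminus\F)\leq\frac12\vol\B$, for all nonconstant $f:\S\to\B$ of degree at most $d$.

\begin{corollary}
\label{cor:order}
Fix $m\geq2$.
\begin{enumerate}
\item For fixed $n\geq m$, $R_2(n,d)=\Theta(d^n)$ as $d\to\infty$.
\item If $n\to\infty$ and $\log d/\log\log n\to\infty$, then $R_2(n,d)=d^{(1+o(1))n}$.
\item For large $n$ and $d\geq(\log n)^2$, both $R_1(n,d)$ and $R_2(n,d)$ are $d^{\Theta(n)}$. Moreover, for some map of degree at most $d$, neither method reaches excess volume $\frac12\vol\B$ before its program has a semidefinite block of size $d^{\Omega(n^2)}$.
\end{enumerate}
\end{corollary}

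\begin{proof}
The upper bounds are Theorem~\ref{th:upper}. For a $(1/5,D)$-opaque map, the excess volume is at least $\frac35\vol\B$ whenever $2r\leq D$. The lower bounds on the order thus follow from Theorems~\ref{th:fixed} and~\ref{th:high}. In item~2, let $\kappa$ tend to $1$. In item~3, take $\kappa=1/2$ and note that $d/(C\log n)\geq d^{1/3}$ for large $n$, so that $2r>d^{n/6}$ is necessary. At order $r$, each program has a block of size at least $\binom{n+r}{n}\geq(r/n)^n$.
\end{proof}

For fixed $m$, an exact quantifier-free description of $\F$ can be computed with $(nd)^{O(n)}$ arithmetic operations \cite[Theorem 14.16]{BPR06}. On the instances of item~3, the semidefinite programs are therefore larger than any fixed power of this cost before they reach an excess of half the box. The same lower bound holds for the lifted variant of Method~2 in \cite[Section 5.1]{MHL15}, whose output also has degree $2r$ and whose largest block has size $\binom{n+m+r}{r}$. These statements about size concern the dense programs. The lower bounds on the degree hold for every formulation.

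\section{Discussion and conclusion}
\label{sec:concl}

In the ranges covered by items 1 and 2 of Corollary~\ref{cor:order}, the worst-case degree of Method~2 is forced by the geometry of $\F$. Stronger certificates, other objective functions, and descriptions by several inequalities can reduce the total degree only by a constant factor when $n$ is fixed, and only by a factor $d^{o(n)}$ in the second range.

The examples extend to two other settings of \cite{MHL15}. The graph of $f$ over $\S$ is a basic semi-algebraic set homeomorphic to a cube, and $\F$ is its projection. So the lower bounds apply to projections of such sets. Also, for even $k\geq\pi\sqrt n$, the map $(T_k(x_1),\dots,T_k(x_n))$ sends the Euclidean unit ball onto the cube. Theorem~\ref{th:fixed} therefore holds for images of the ball, and so does Theorem~\ref{th:high} with $\sqrt n\log n$ in place of $\log n$.

The results are worst-case statements and do not describe typical maps. We have not determined the exact exponent for Method~1, which for fixed $n\geq m$ lies between $n$ and $4n$. We also leave open the range $d=o(\log n)$. In particular, we do not know whether, for fixed $d$, $m$ and $\eps$, the degree needed to approximate $\F$ is bounded independently of $n$. By Corollary~\ref{cor:double}, any such bound must be at least doubly exponential in $d$.

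\end{document}
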